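# Conditional Lower Bounds for Approximate Semidefinite Programming with Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

*Arora, Hazan and Kale gave multiplicative weights algorithms, with running times at least cubic in the number $n$ of vertices, for the SDP relaxations of SPARSEST CUT, BALANCED SEPARATOR and MIN UNCUT. We prove conditional lower bounds for all three relaxations on sparse unweighted graphs. Assuming SETH, for every $\delta>0$ there is a constant $\varepsilon>0$ for which an $\varepsilon$-approximate solution cannot be found in time $n^{2-\delta}$. Assuming the clique hypothesis and $\omega>2$, one cannot be found in time $n^{\omega-\delta}\mathrm{poly}(1/\varepsilon)$. For BALANCED SEPARATOR and MIN UNCUT we give an algorithm that matches this exponent. Under the same assumptions, even estimating the optimum in time $n^{\omega/2-\delta}\mathrm{poly}(1/\varepsilon)$ is impossible.*

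## 1. Introduction

The SDP relaxations for graph partitioning assign a vector $v_x$ to each vertex of an $n$-vertex graph $G=(V,E)$, subject to the *triangle inequalities*

$$\langle v_x-v_y,\;v_z-v_y\rangle\;\ge\;0\qquad x,y,z\in V. \tag{1}$$

With $\bar v$ denoting the mean of the vectors, put

$$\mathrm{cost}(v)=\frac1{|E|}\sum_{\{x,y\}\in E}\tfrac12\|v_x\mp v_y\|^2,\qquad \mathrm{var}(v)=\frac1n\sum_x\|v_x-\bar v\|^2 .$$

We study three relaxations, from [6] and [2]. Each minimizes $\mathrm{cost}(v)$.

- SPARSEST CUT uses the upper sign and requires (1) and $\mathrm{var}(v)=1$.
- BALANCED SEPARATOR uses the upper sign and requires (1), unit vectors, and $\mathrm{var}(v)\ge\nu$ for a fixed $\nu\in(0,1)$.
- MIN UNCUT uses the lower sign and requires unit vectors, with (1) imposed on all the points $\pm v_x$.

For the first and third we set $\nu=1$. The inequalities of MIN UNCUT can be written as

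$$1+s_1\langle v_x,v_y\rangle+s_2\langle v_y,v_z\rangle+s_1s_2\langle v_x,v_z\rangle\;\ge\;0\qquad s_1,s_2\in\{\pm1\}. \tag{2}$$

Arora, Hazan and Kale [3] applied the multiplicative weights (MW) method to these SDPs. They list a running time of $\tilde O(n^3/\varepsilon^2)$ for the first and $\tilde O(n^{3.5}/\varepsilon^2)$ for the other two. Each iteration visits all $\Theta(n^3)$ triangle inequalities, however sparse the graph may be.

Later work went in two directions. SDPs with only diagonal constraints, such as that of MAXCUT, can now be solved approximately in nearly linear time [5, 13]. For SPARSEST CUT, the primal-dual algorithms of Arora and Kale [5] and Sherman [19] find an $O(\sqrt{\log n})$-approximate cut with few maximum flow computations, but they do so without solving the SDP. General-purpose solvers remain far slower [20]. It is natural to hope that the triangle inequalities, which are implicit and highly structured, could also be handled in nearly linear time.

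Existing hardness results do not exclude this. The closest is due to Vassilevska Williams and Williams [22], who showed that checking whether a given dense matrix is a metric is as hard as all-pairs shortest paths. That result concerns exact verification of an input of size $n^2$. An approximate SDP solver has an input of size $\tilde O(n)$, chooses its own metric, and may displace a constant fraction of the points to avoid a violation. The lower bounds for linear algebra in [12, 14] concern high accuracy. The recent NP-hardness of approximating SPARSEST CUT within any constant [16] concerns the cut itself and not its relaxation.

**Our work.** We show that the triangle inequalities carry a polynomial cost even at low accuracy. We know of no earlier superlinear lower bound, conditional or otherwise, for these relaxations on sparse graphs at such accuracy.

Our first contribution is a reduction that tolerates the solver's freedom to move points. We build a graph whose good solutions are close to linear images of a prescribed point set. The solver chooses the linear map, but the point set is so symmetric that every map acts, on average, as a similarity. To avoid a violated inequality, the solver must therefore visibly displace one of the points involved. The displaced points are few, and we recurse on them.

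Our second contribution concerns the optimum value, which is barely affected by a single violation. We use the group-theoretic embedding of matrix multiplication due to Cohn and Umans [7] to turn one violation into a perfect matching of violations.

### 1.1. Overview of our results

An *$\varepsilon$-solution* is an explicit list of vectors, or their Gram matrix, that meets the length and variance constraints, violates no triangle inequality by more than $\varepsilon$, and has cost at most $\varepsilon$ above the optimum. All three optima are at most 2, so a feasible $(1+\varepsilon/2)$-approximation is an $\varepsilon$-solution. A graph is *sparse* if it is simple, unweighted, and has $O(\varepsilon^{-2}n\log n)$ edges. Algorithms may be randomized, with success probability $2/3$.

We use two hypotheses, both for randomized algorithms. The first is the Strong Exponential Time Hypothesis (SETH) [9]. The second concerns finding a $3k$-clique in an $m$-vertex graph, which takes time $m^{\omega k+o(1)}$ [15], where $\omega$ is the matrix multiplication exponent (now at most $9/4$ [17]). The *clique hypothesis* [1] says that for no $\delta>0$ is time $O(m^{(\omega-\delta)k})$ attainable for all large $k$. Its *combinatorial* version replaces $\omega$ by 3 for algorithms that avoid fast matrix multiplication, as those of [3] do. That class is informal, so our clique theorems are stated as reductions.

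| Task | Hypothesis | Time ruled out, for every $\delta>0$ |
|---|---|---|
| $\varepsilon$-solution, for a constant $\varepsilon=\varepsilon(\delta)$ | SETH | $n^{2-\delta}$ |
| $\varepsilon$-solution | clique | $n^{\omega-\delta}\,\mathrm{poly}(1/\varepsilon)$ |
| Optimum to within $\pm\varepsilon$ | clique | $n^{\omega/2-\delta}\,\mathrm{poly}(1/\varepsilon)$ |
| SPARSEST CUT optimum to within $\pm1$, scaled as in [3] | clique | $n^{\omega-\delta}$ |

**Figure 1. Our lower bounds.** The first three rows hold for all three SDPs on sparse graphs, and the last uses dense graphs. The clique rows assume $\omega>2$. For combinatorial algorithms, under the combinatorial hypothesis, replace $\omega$ by 3.

Section 5 shows that the second row is tight for BALANCED SEPARATOR and MIN UNCUT, with either exponent. For these two SDPs, random projection gives $\varepsilon$-solutions in dimension $O(\varepsilon^{-2}\log n)$, so the size of the output is not the obstacle.

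The scaling of the tolerance matters. For SPARSEST CUT, the analysis in [3] has $\sum_x\|v_x\|^2=1$, so its constraint tolerance $\varepsilon$ is a tolerance $\varepsilon n$ in our scaling. For constant $\varepsilon$, any three vectors of typical length meet that tolerance, and we claim no lower bound for this looser task.

## 2. An illustration of the method

This section describes the construction. The lemmas are proved in Section 3.

**Step I: The source problem.** An instance of LIGHT TRIPLE consists of three lists $I_1,I_2,I_3$ of $N$ *items*, an integer $0\le t\le d$, and a margin $\gamma\in(0,1]$. Each item carries a string in $\{\pm1\}^d$, and strings may repeat. For $(a,b,c)\in I_1\times I_2\times I_3$ let

$$\mathrm{wt}(a,b,c)=\#\{j:\ a_j=c_j\ne b_j\}.$$

A triple is *light* if its weight is at most $t-\gamma d$. We must answer YES if some triple is light, and NO if every triple has weight at least $t$.

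Repeating all strings preserves $\gamma$. So we may assume that $4$ divides $d$ and that $d\ge C_0\log N$ for a large absolute constant $C_0$. We also fix an integer $B$ with $10^6\le B\le d/\log_2d$, and put

$$\lambda=\frac{2}{3B},\qquad \Delta=\frac{\gamma^2}{2\cdot10^5\,B}.$$

**Step II: From light triples to obtuse triangles.** For a word $w\in\mathbb Z_6^L$ define the unit vector

$$\varphi(w)=L^{-1/2}\big(\cos(\pi w_j/3),\ \sin(\pi w_j/3)\big)_{j=1}^{L}.$$

We write the signs $+1,-1$ as the symbols $0,3\in\mathbb Z_6$. Fix orthogonal vectors $h_1,h_2,h_3\in\{\pm1\}^4$. An item $a\in I_i$ receives a word $w(a)$ made of four parts:

1. its own string;
2. a *tag* $\tau(a)\otimes h_i$, where $\tau(a)\in\{\pm1\}^{d/4}$ is uniformly random;
3. a *frame* of $2d+8t$ copies of the symbol $i$;
4. fewer than $B$ zeros, which make the length $L$ a multiple of $B$.

Thus $4d\le L\le13d$. We abbreviate $\varphi(w(a))$ to $\varphi(a)$.

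**Lemma 1** *With probability at least $0.99$, distinct items satisfy $|\langle\varphi(a),\varphi(a')\rangle|\le25/26$. For $(a,b,c)\in I_1\times I_2\times I_3$,*

$$\langle\varphi(a)-\varphi(b),\ \varphi(c)-\varphi(b)\rangle=\tfrac4L\big(\mathrm{wt}(a,b,c)-t\big). \tag{3}$$

*Apart from the nonnegativity of these expressions, all inequalities (2) hold for the vectors $\varphi(a)$.*

For a light triple, (3) is at most $-\gamma/4$.

**Step III: Symmetrizing.** Split the $L$ coordinates into $B$ blocks of length $\ell=L/B$, and note that $2^\ell\ge B$. In the ring $\mathcal R=\mathbb F_{2^\ell}\times\mathbb F_{3^\ell}$, choose $e_1,\dots,e_B$ that are distinct in both components, so that their differences are invertible. For each $h\in\mathbb Z_L$ and each block $\beta$, choose an independent random bijection $\psi_{h,\beta}:\mathcal R\to\mathbb Z_6^\ell$.

A *layer* is an element $g=(h,\xi,\xi')$ of $\Gamma=\mathbb Z_L\times\mathcal R^2$. Its offset $o(g)\in\mathbb Z_6^L$ has $\psi_{h,\beta}(\xi+e_\beta\xi')$ as its block $\beta$. Invertibility of the differences gives the following property.

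> **(P)** For fixed $h$ and uniform $(\xi,\xi')$, any two blocks of $o(g)$ are independent and uniform.

Let $J$ be a nonempty set of items, and let $Q$ be a set that indexes copies. The vertex set is $V=J\times\Gamma\times Q$. For a vertex $x=(a,g,q)$ define

$$\mathrm{pos}(x)=\big(w(a)\text{ cyclically shifted by }h\big)+o(g),\qquad p_x=\varphi(\mathrm{pos}(x)).$$

We call $J$ *clean* if it contains no triple of weight less than $t$.

**Lemma 2** *With probability at least $0.98$ over the tags and bijections, the vectors $p_x$ satisfy all inequalities (2) for every clean $J$.*

From now on we fix tags and bijections with this property.

**Step IV: The graph.** Relate $x$ to $y$ *through block $\beta$* if that block of $\mathrm{pos}(y)-\mathrm{pos}(x)$ lies in $\{-1,0,1\}^\ell$. For MIN UNCUT, use $\{2,3,4\}^\ell$ instead. By (P), this symmetric relation is regular of degree $n/2^\ell$. Let $M_\beta$ be its random walk matrix, and put

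$$M=\frac1B\sum_\beta M_\beta,\qquad F(v)=\frac1n\sum_{x,y}M_{xy}\cdot\tfrac12\|v_x\mp v_y\|^2 .$$

Noise graphs of this kind are familiar from integrality gap constructions [8, 10]. Let $\mathcal F$ be the span of the $2L$ coordinate functions of $x\mapsto p_x$. By (P), these functions are orthogonal and have mean zero.

**Lemma 3** *$M$ acts on $\mathcal F$ as the scalar $\pm\lambda$. On the functions orthogonal to $\mathcal F$ and to the constants, its norm is at most $2\lambda/3$.*

In particular $F(p)=1-\lambda$.

**Lemma 4** *Let $0<\varepsilon\le1/2$ and $|Q|=\lceil\varepsilon^{-6}\rceil$. In time $n(d/\varepsilon)^{O(1)}$ one can sample a graph $G$ on $V$ such that, with probability at least $0.99$, $G$ is sparse and $(1-\varepsilon)F(v)\le\mathrm{cost}(v)\le(1+\varepsilon)F(v)$ for all $v$.*

If $J$ is clean, then $p$ is feasible for SPARSEST CUT and MIN UNCUT, and $(\sqrt\nu\,p_x,\sqrt{1-\nu})$ is feasible for BALANCED SEPARATOR. In each case,

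$$J\text{ clean}\quad\Longrightarrow\quad\text{optimum}\le\nu(1+\varepsilon)(1-\lambda). \tag{4}$$

**Step V: Reading a solution.** Call $v$ *normalized* if $\frac1n\sum_x\|v_x\|^2=1$ and, when the upper sign is used, $\bar v=0$. Centering a solution and dividing by $\sqrt{\mathrm{var}(v)}$ normalizes it, and multiplies its cost and its violations by at most $1/\nu$. Solutions of MIN UNCUT are already normalized.

Let $u$ be obtained by projecting each coordinate function of $v$ onto $\mathcal F$. The *displaced* items form the set

$$S(v)=\big\{a\in J:\ \mathbb E_{g,q}\|v_{a,g,q}-u_{a,g,q}\|^2\ge(\gamma/200)^2\big\}.$$

Computing $S(v)$ takes $O(L)$ operations per number in the description of $v$.

**Lemma 5** *Let $0<\sigma\le1$. Suppose that $v$ is normalized, violates (1) by at most $\gamma/20$, and has $F(v)\le1-\lambda+\sigma\Delta$. Then $|S(v)|<\sigma|J|$, and $S(v)$ meets every light triple in $J$.*

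A solver thus shrinks the search space, and recursion finishes the job. A similar recursion appears in Yu's algorithm for triangle detection [24].

**Lemma 6** *Let $r=2$ if all strings of $I_3$ are equal, and $r=3$ otherwise. Suppose that $\varepsilon$-solutions on sparse graphs can be found in time $T_\varepsilon n^c$, where $c>r-1$. Then LIGHT TRIPLE can be decided in time $T_\varepsilon(N|\Gamma|)^c(d/\varepsilon)^{O(1)}$, where $\varepsilon=c_1\Delta$ and $c_1>0$ depends only on $c$ and $\nu$.*

Taking $B$ to be a large constant gives our first result, proved in Section 4.1.

**Theorem 1** *Assume SETH. For each of the three SDPs and every $c<2$, there is a constant $\varepsilon>0$ such that no algorithm finds $\varepsilon$-solutions on sparse graphs in time $O(n^c)$.*

## 3. Analyzing the construction

PROOF: **[Lemma 1]** Tags from different lists are orthogonal. Two tags from the same list have inner product at most $d/2$ in absolute value, except with probability $2e^{-d/32}$ by Hoeffding's inequality. A union bound gives $|\langle\varphi(a),\varphi(a')\rangle|\le1-d/(2L)\le25/26$ for all distinct items.

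The left side of (2) is an average over the $L$ positions. At a position holding signs $x,y,z$, its value is $(1+s_1xy)(1+s_2yz)\ge0$. It is also nonnegative at any position where two of the three symbols agree. So only a frame position can contribute a negative value, and only when the three items come from different lists.

The family (2) is invariant under permuting the three points, so we may take $(a,b,c)\in I_1\times I_2\times I_3$. A frame position then contributes $1+s_1/2+s_2/2-s_1s_2/2$, which is negative only for $s_1=s_2=-1$. For those signs, the four parts of the word contribute $4\,\mathrm{wt}(a,b,c)$, $d$, $-(d+4t)$ and $0$. This proves (3). □

PROOF: **[Lemma 2]** Fix two items and two different layers. If the layers have different shifts, the blockwise differences of their offsets are independent and uniform.

If they have the same shift, their offsets agree in at most one block. In the remaining blocks, the differences are independent and uniform among nonzero words. Any event about these differences is at most $(1-6^{-\ell})^{-B}\le2$ times as likely as under the uniform distribution.

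In either case, Hoeffding's inequality bounds the inner product of the two points in absolute value by $1/B+1/100\le1/60$, except with probability $4e^{-L/20000}$. There are at most $(3NL\cdot36^{L/B})^2$ pairs. Since $B\ge10^6$ and $L\ge4C_0\log N$, the bound holds for all of them with probability at least $0.99$.

Now take three points and assume the conclusion of Lemma 1. If two of the points coincide, (2) holds. Otherwise there are three cases.

- All three lie in one layer. Their Gram matrix is that of the corresponding vectors $\varphi(a)$, so (2) holds because $J$ is clean.
- Exactly two share a layer. The left side of (2) is at least $1-25/26-2/60>0$.
- The three layers differ. The left side of (2) is at least $1-3/60$. □

PROOF: **[Lemma 3]** Let $\mathcal H_\beta$ be the space of functions of block $\beta$ of $\mathrm{pos}(x)$. The symmetric matrix $M_\beta$ has range inside $\mathcal H_\beta$, so it vanishes on $\mathcal H_\beta^\perp$. By (P), the mean-zero parts of different spaces $\mathcal H_\beta$ are orthogonal. Hence $M$ acts as $M_\beta/B$ on the mean-zero part of $\mathcal H_\beta$, and it vanishes on the complement of $\sum_\beta\mathcal H_\beta$.

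On $\mathcal H_\beta$, the character indexed by $\theta\in\mathbb Z_6^\ell$ is an eigenfunction of $M_\beta$ with eigenvalue

$$\prod_j\frac{1+2\cos(\pi\theta_j/3)}{3}.$$

For MIN UNCUT there is an additional factor $(-1)^{\sum_j\theta_j}$. The factors in the product are $1,\frac23,0,-\frac13$ for $\theta_j=0,\pm1,\pm2,3$. The characters with a single nonzero entry, equal to $\pm1$, span $\mathcal F$ and have eigenvalue $\pm2/3$. Every other nonconstant character has eigenvalue at most $4/9$ in absolute value. □

PROOF: **[Lemma 4]** Let $m_0=C\varepsilon^{-2}n\log n$ for a large constant $C$. Draw a Poisson number, with mean $m_0$, of pairs $(x,y)$ with probabilities $M_{xy}/n$, and discard loops and repetitions. Each edge is present independently with probability $1-e^{-\mu_{xy}}$, where $\mu_{xy}=2m_0M_{xy}/n$.

We have $M_{xy}\le2^\ell/n$ and $\sqrt n\ge6^\ell\varepsilon^{-3}$. So for large $n$, every $\mu_{xy}$ is at most $\varepsilon/20$, and so is the probability that a drawn pair is a loop. Each edge probability is therefore within a factor $1\pm\varepsilon/20$ of $\mu_{xy}$.

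Write $\chi_x$ for the standard basis vectors and consider

$$Z=\sum_{\{x,y\}\in E}(\chi_x\mp\chi_y)(\chi_x\mp\chi_y)^T.$$

Its expectation is within a factor $1\pm\varepsilon/20$ of $\frac{2m_0}n(I\mp M)$. By Lemma 3, the nonzero eigenvalues of the latter matrix are at least $m_0/n$.

The matrix Chernoff bound [21] says the following. If independent positive semidefinite matrices of order at most $n$ have norm at most $\rho$, and their expectations sum to $I$, then for $\eta\le1$ their sum has all eigenvalues in $[1-\eta,1+\eta]$, except with probability $2ne^{-\eta^2/3\rho}$. We apply it on the range of $\mathbb EZ$, after conjugating by $(\mathbb EZ)^{-1/2}$, with $\rho=O(n/m_0)$ and $\eta=\varepsilon/20$. The scalar Chernoff bound gives $|E|=(1\pm\varepsilon/5)m_0$. Dividing the two estimates proves the lemma. □

PROOF: **[Lemma 5]** Let $\mu=\mathbb E_x\|u_x\|^2$, so that $\mathbb E_x\|v_x-u_x\|^2=1-\mu$. By Lemma 3,

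$$F(v)\ \ge\ (1-\lambda)\mu+\Big(1-\frac{2\lambda}3\Big)(1-\mu)\ =\ 1-\lambda+\frac\lambda3(1-\mu).$$

(For MIN UNCUT, the constants have eigenvalue 2 in $I+M$, so they respect this bound.) With $\kappa=\gamma/200$, it follows that $1-\mu\le3\sigma\Delta/\lambda=0.9\,\sigma\kappa^2$. Markov's inequality gives $|S(v)|<\sigma|J|$, and we also have $\mu\ge1/2$.

For an item $a$, regard $v_a=(v_{a,g,q})_{g,q}$ and $u_a=(u_{a,g,q})_{g,q}$ as single vectors, with the inner product averaged over $g$ and $q$. We claim that

$$\langle u_a,u_b\rangle=\mu\,\langle\varphi(a),\varphi(b)\rangle\qquad\text{for all }a,b\in J. \tag{5}$$

To see this, write

$$u_x=\sum_j\Big(\alpha_j\cos\frac{\pi\,\mathrm{pos}_j(x)}3+\alpha_j'\sin\frac{\pi\,\mathrm{pos}_j(x)}3\Big)$$

with vector coefficients $\alpha_j,\alpha'_j$. Put $\mu_j=\frac12(\|\alpha_j\|^2+\|\alpha'_j\|^2)$, so that $\sum_j\mu_j=\mu$.

Fix the shift $h$ and average over $(\xi,\xi')$. By (P), any two coordinates of the offset are independent and uniform, so all terms involving two different coordinates vanish. For a single coordinate $j$, the terms that depend on twice the offset also average to zero. What remains is

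$$\sum_j\mu_j\cos\frac{\pi\,(w(a)_{j+h}-w(b)_{j+h})}3 .$$

Averaging over $h$ proves (5).

Now suppose that a light triple $(a,b,c)$ avoids $S(v)$. The vectors $u_a,u_b,u_c$ have norm at most 1, and each is within $\kappa$ of the corresponding vector $v_a,v_b,v_c$. By (3) and (5),

$$\langle v_a-v_b,\ v_c-v_b\rangle\ \le\ -\frac{\mu\gamma}4+8\kappa+4\kappa^2\ <\ -\frac\gamma{20}.$$

The left side is an average of left sides of (1), which is a contradiction. □

PROOF: **[Lemma 6]** Choose an integer $R\ge2$ with $rR^{r-1}\le R^c$. Put $\sigma=1/(90R)$ and $\varepsilon=\nu\sigma\Delta/10$. By repeating strings as new items before Step II, assume that $N$ is a power of $R$.

Consider a subinstance $J$ with $N'$ items in each list. If $N'=1$, we report YES when its triple has weight less than $t$. Otherwise we make *trials*. A trial samples $G$, runs the solver, and normalizes the output to get $v$. It votes YES if $\mathrm{cost}(v)>1-\lambda+2\varepsilon/\nu$. If not, it returns $S(v)$, provided that this set has fewer than $\sigma|J|$ items.

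Call a trial *good* if both the sampling and the solver succeed, which has probability at least $0.65$. By (4), a good trial never votes YES when $J$ is clean. A good trial that does not vote YES has

$$F(v)\le\frac{1-\lambda+2\varepsilon/\nu}{1-\varepsilon}\le1-\lambda+\sigma\Delta,$$

and its violations are at most $\varepsilon/\nu\le\gamma/20$. By Lemma 5, it returns a set that meets every light triple in $J$.

Make $m_1=O(\log N)$ trials. With high probability, more than $0.6m_1$ of them are good, simultaneously for all subinstances. If at least half vote YES, we report YES, and then $J$ is not clean. Otherwise, more than $m_1/10$ good trials return sets. Let $S$ consist of the items that lie in more than $m_1/30$ of the returned sets. Then $S$ meets every light triple in $J$, and $|S|\le30\sigma|J|=N'/R$.

If $r=2$, we can say more. A light triple remains light when its third item is changed, and some item of $I_3\cap J$ lies outside $S$. So $S$ contains the first or second item of every light triple.

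We now recurse. For each $i\le r$, replace list $i$ by $N'/R$ of its items, including all those in $S$. Split each of the other lists among the first $r$ into $R$ equal parts, and take all combinations. If $r=2$, keep any $N'/R$ items of the third list. This gives $rR^{r-1}\le R^c$ subinstances. If $J$ contains a light triple, so does one of them. We answer NO if nothing is reported.

A subinstance has $3N'|\Gamma||Q|$ vertices. Hence each of the $O(\log N)$ levels of the recursion takes time $T_\varepsilon(N|\Gamma|)^c(d/\varepsilon)^{O(1)}$. □

## 4. Applications

### 4.1. Solutions of constant accuracy

We use the following theorem of Rubinstein [18]. Assume SETH. For every $\delta>0$ there is a $\gamma_0\in(0,1]$ such that no $O(N^{2-\delta})$-time algorithm solves this problem: given two lists of $N$ binary strings of length $O(\log N)$ and an integer $\rho\ge1$, distinguish whether the least Hamming distance between the lists is at most $\rho$ or at least $(1+\gamma_0)\rho$.

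PROOF: **[Theorem 1]** We may assume $c>1$. Put $\delta=(2-c)/2$ and take the corresponding $\gamma_0$.

We first make the gap additive, using the hashing of [11]. Replace each string by $O(\gamma_0^{-2}\log N)$ random parities, each of which includes every coordinate with probability $1/(4\rho)$. Strings at distance $z$ differ in a given parity with probability

$$f(z)=\tfrac12\Big(1-\big(1-\tfrac1{2\rho}\big)^z\Big).$$

This function is increasing, and $f((1+\gamma_0)\rho)-f(\rho)\ge\gamma_0/16$. By Hoeffding's inequality, with high probability the two cases are now separated by an $\Omega(\gamma_0)$ fraction of the new length.

Write the strings with signs, and replace each string $a$ by $(a,a)$. Let $I_3$ consist of $N$ copies of the string whose first half is $+1$ and whose second half is $-1$. Then $\mathrm{wt}(a,b,c)$ equals the Hamming distance between the hashed strings. So we have a LIGHT TRIPLE instance with $r=2$, $d=\Theta(\log N)$ and $\gamma=\Omega(\gamma_0)$.

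Since $|\Gamma|\le13d\cdot36^{13d/B}$, a large enough constant $B$ gives $|\Gamma|^c=\tilde O(N^{\delta/2})$. Then $\varepsilon=c_1\Delta$ is a constant. An $O(n^c)$-time solver for this $\varepsilon$ would, by Lemma 6, decide the instance in time $\tilde O(N^{c+\delta/2})=O(N^{2-\delta})$. □

### 4.2. Solutions of polynomially small error

The remaining reductions share an encoding. Suppose that any two items from different lists have a *penalty*, which is an inner product of $0/1$ vectors of length $d_0$, one determined by each item. For each of the three pairs of lists we allocate $d_0$ coordinates. In one coordinate, let $f$ and $f'$ be the bits of the earlier and the later item of the pair, and set the strings as follows.

| Pair of lists | $a_j$ | $b_j$ | $c_j$ |
|---|---|---|---|
| $I_1,I_2$ | $2f-1$ | $1-2f'$ | $1$ |
| $I_2,I_3$ | $1$ | $1-2f$ | $2f'-1$ |
| $I_1,I_3$ | $1-2f$ | $1$ | $1-2f'$ |

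In each row, $a_j=c_j\ne b_j$ holds exactly when $ff'=1$. So the weight of a triple is its total penalty. With $t=1$ and $\gamma=1/(3d_0)$, the light triples are those of penalty zero, and the instance is clean if there are none.

For these instances we take $B=\lfloor d/\log_2d\rfloor$. Then $|\Gamma|$ and $1/\Delta$ are both $d^{O(1)}$.

Below, $H$ is a graph on $m$ vertices and $k$ is fixed. The terms $O(1)$ in exponents do not depend on $k$.

**Theorem 2** *Suppose that, for one of the three SDPs, $\varepsilon$-solutions on sparse graphs can be found in time $n^c\,\mathrm{poly}(1/\varepsilon)$, where $c>2$. Then $3k$-cliques can be detected in time $O(m^{ck+O(1)})$.*

PROOF: Let each list consist of the $k$-cliques of $H$, so that $N\le m^k$. The penalty of two cliques $a,b$ is the number of vertices of $b$ that are not adjacent to every vertex of $a$. This is an inner product of length $m$. A triple has penalty zero exactly when it forms a $3k$-clique. Now apply Lemma 6. □

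For large $k$, this contradicts the clique hypothesis whenever $2<c<\omega$. The reduction uses no matrix multiplication, so it also contradicts the combinatorial version whenever $2<c<3$.

### 4.3. Estimating the optimum

Lemma 5, applied with $\sigma=z/|J|$, has the following consequence. If $J$ contains $z\ge1$ disjoint light triples, then every normalized $v$ satisfying (1) has

$$F(v)>1-\lambda+\Delta z/|J|. \tag{6}$$

To obtain a large gap we need $z$ comparable to $|J|$.

Cohn and Umans [7] proved that for every $\delta>0$ there is a finite group of order at most $s^{2+\delta}$, for some $s\ge2$, with three subsets $K_1,K_2,K_3$ of size $s$ that have the *triple product property*. This means that for $a,a'\in K_1$, $b,b'\in K_2$ and $c,c'\in K_3$,

$$(a^{-1}b)(b'^{-1}c)=a'^{-1}c'\quad\Longrightarrow\quad a=a',\ b=b',\ c=c'. \tag{7}$$

They used this property to design algorithms. Here it serves to spread one witness over the whole instance.

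**Theorem 3** *Suppose that the optimum of one of the three SDPs on sparse graphs can be estimated to within $\pm\varepsilon$ in time $n^c\,\mathrm{poly}(1/\varepsilon)$, where $c\ge1$. Then for every $\delta\in(0,1)$, $3k$-cliques can be detected in time $O(m^{(2+\delta)ck+O(1)})$.*

PROOF: Property (7) passes to direct powers and to subsets. So there is a group $K$ of order $O(m^{2+\delta})$ with subsets $K_1,K_2,K_3$ of size $m$ that satisfy (7). Label each subset by the vertices of $H$. By (7), a product $a^{-1}b$ determines $a\in K_1$ and $b\in K_2$, and the same holds for the other two pairs of subsets.

Let each list be a copy of $K^k$, so that $N=|K|^k$. For $x\in I_1$ and $y\in I_2$, say that $(i,j)\in[k]^2$ *passes* if both of the following hold.

- We have $x_i^{-1}y_i=a_i^{-1}b_i$ and $x_j^{-1}y_j=a_j^{-1}b_j$ for some $a_i,a_j\in K_1$ and $b_i,b_j\in K_2$.
- The labels of $a_i,b_i,a_j,b_j$ form a clique, of size 4 if $i\ne j$ and of size 2 if $i=j$.

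The penalty is the number of pairs $(i,j)$ that do not pass. Define the penalties for the other two pairs of lists in the same way. Whether $(i,j)$ fails is the inner product of the indicator vector of $(x_i,x_j)\in K^2$ with a $0/1$ vector determined by $y$. So $d_0=k^2|K|^2=m^{O(1)}$.

Suppose that $(x,y,z)$ has penalty zero. Then, coordinate by coordinate,

$$x^{-1}y=a^{-1}b,\qquad y^{-1}z=b'^{-1}c,\qquad x^{-1}z=a'^{-1}c',$$

where each of $(a,b)$, $(b',c)$ and $(a',c')$ labels a $2k$-clique. By (7), $a=a'$, $b=b'$ and $c=c'$. So $H$ contains a $3k$-clique.

Conversely, if $(a,b,c)$ labels a $3k$-clique, then the triples $(ga,gb,gc)$ for $g\in K^k$ are $N$ disjoint light triples.

Let $J$ contain all items, take $\varepsilon=\nu\Delta/100$, and sample $G$. If $H$ has no $3k$-clique, the optimum is at most $\nu(1+\varepsilon)(1-\lambda)$ by (4). If it has one, the optimum is at least $\nu(1-\varepsilon)(1-\lambda+\Delta/3)$ by (6). These values differ by more than $2\varepsilon$. Finally, $n=Nm^{O(1)}$ and $1/\varepsilon=m^{O(1)}$. □

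### 4.4. The optimum of Sparsest Cut in its original scaling

In [3], the SPARSEST CUT relaxation minimizes $\sum_{\{x,y\}\in E}\|v_x-v_y\|^2$ subject to (1) and $\sum_{x<y}\|v_x-v_y\|^2=n$. On a $D$-regular graph, this optimum is $D$ times ours. Theorem 6 of [3] states a time of $\tilde O(n^3/\varepsilon^2)$ for additive error $\varepsilon$. The next theorem shows that, under the combinatorial clique hypothesis, no combinatorial algorithm can estimate this optimum with a smaller exponent, even for $\varepsilon=1$.

**Theorem 4** *Suppose that this optimum can be estimated to within $\pm1$ on simple regular graphs in time $O(n^c)$, where $c\ge2$. Then $3k$-cliques can be detected in time $O(m^{ck+O(1)})$.*

PROOF: Use the instance of Theorem 2, with $J$ containing all items. Sampling is too inaccurate here, so we replace it by an exact construction.

Take a prime $q=m^{O(1)}$ with $q>\max\{5B^2,\,1+2/\Delta\}$, and let $Q=\mathbb F_q^2$. Give each block its own set of $5B$ slopes, with these sets disjoint. Join $x$ and $y$ if, for some $\beta$, they are related through block $\beta$ and their $Q$-coordinates are distinct points on a line whose slope belongs to $\beta$. The resulting graph is simple and regular, of degree

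$$D=5B^2(q-1)\cdot\frac{3N|\Gamma|}{2^\ell}\ \ge\ 3N(q-1).$$

The graph that one block defines on $Q$ has degree $5B(q-1)$. A nontrivial character of $\mathbb F_q^2$ is trivial on exactly one direction, so the other eigenvalues of that graph are $q-5B$ and $-5B$.

The walk matrix of our graph therefore agrees with $M$ on functions that ignore the $Q$-coordinate. On their orthogonal complement, its norm is at most $2/(5B)\le2\lambda/3$. So it satisfies Lemma 3, which is the only fact about $M$ used in Lemma 5.

In the scaling of [3], the optimum is thus at most $D(1-\lambda)$ if $H$ has no $3k$-clique. Otherwise, (6) with $z=1$ shows that it exceeds this value by at least $D\Delta/(3N)>2$. The graph has $Nm^{O(1)}$ vertices. □

## 5. A matching algorithm in the MW framework

The exponent in Theorem 2 is attained by a simple variant of the algorithm of [3]. The weight of a triangle inequality factors over its three sides, as in Williams's algorithm for 2-CSPs [23], so the weights need not be listed.

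**Theorem 5** *For BALANCED SEPARATOR and MIN UNCUT, on any graph, the Gram matrix of a feasible solution within $\varepsilon$ of the optimum can be found with high probability using $\mathrm{poly}(\log n,1/\varepsilon)$ products of $n\times n$ matrices and $n^2\,\mathrm{poly}(\log n,1/\varepsilon)$ further arithmetic operations.*

PROOF: Let $\mathcal P=\{X\succeq0:\ X_{xx}=1\}$, and let $\eta$ be a small constant multiple of $\varepsilon$. Guess a multiple $\alpha\in[0,2+\eta]$ of $\eta$. The constraints are the triangle inequalities on distinct vertices, the bound $\mathrm{cost}\le\alpha$, and, for BALANCED SEPARATOR, $\mathrm{var}\ge\nu$. Each has the form $f(X)\ge0$, where $f$ is affine in the off-diagonal entries, its coefficients have total absolute value at most 3, and $|f|\le4$ on $\mathcal P$.

In each round, weight $f$ in proportion to $\exp(-\theta\sum_i f(X_i))$, where the $X_i$ are the earlier iterates and $\theta=\Theta(\eta)$. Suppose that each round finds an iterate in $\mathcal P$ at which the weighted average of the constraints is at least $-\eta$. The MW theorem [4] says that after $O(\eta^{-2}\log n)$ rounds, the mean iterate $\bar X$ has $f(\bar X)\ge-2\eta$ for every $f$.

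To form the weighted average, put $W^{s}_{xy}=\exp(-\theta s\sum_i(X_i)_{xy})$ for $x\ne y$, with zero diagonal. Up to a common factor, the weight of inequality (2) is

$$W^{s_1}_{xy}\,W^{s_2}_{yz}\,W^{s_1s_2}_{xz}.$$

Summing over any one of $x,y,z$ is a matrix product. So $O(1)$ products give all coefficients of the weighted average.

To maximize that average, we use the theorem of Lee and Padmanabhan [13]. Given $C$, it finds with high probability, in time $\tilde O(n^2/\eta^{3.5})$, a maximizer of $C\bullet X$ over $\{X\succeq0,\ X_{xx}\le1\}$ up to additive error $\eta\sum|C_{xy}|$. The output is a diagonally scaled matrix exponential, which we expand by repeated squaring. Our $C$ has zero diagonal, so we may raise the diagonal of $X$ to 1. We run this with $\eta/3$, and abandon $\alpha$ if the value found is below $-\eta$. With high probability, no $\alpha$ at or above the optimum is abandoned.

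For the least surviving $\alpha$, output $(1-\rho)\bar X+\rho I$, where $\rho$ is a suitable constant multiple of $\eta$. The identity has slack 1 in every triangle inequality on distinct vertices, and its variance is $1-1/n$. So the output is feasible, and its cost is at most $\alpha+O(\eta)$. □

The running time is $n^{\omega+o(1)}\mathrm{poly}(1/\varepsilon)$, or $\tilde O(n^3)\,\mathrm{poly}(1/\varepsilon)$ with schoolbook multiplication. Theorem 2 matches both exponents under the respective hypotheses. If $\omega=2$, then Theorem 1 matches the first under SETH.

## 6. Conclusions and Future Work

Under the stated hypotheses, the triangle inequalities separate these three relaxations from the MAXCUT relaxation: they admit no nearly linear time scheme for finding approximate solutions, even on sparse graphs. For BALANCED SEPARATOR and MIN UNCUT, the exponent $3.5$ of [3] can be lowered to $\omega$, or to 3 combinatorially, and no further while the dependence on $1/\varepsilon$ stays polynomial. None of this limits algorithms that find a cut without solving the SDP.

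Three questions remain open. First, we have no matching upper bound for SPARSEST CUT, whose optimal vectors may have very different lengths. Second, for estimating the optimum, our lower bound has exponent $\omega/2$ while our algorithm has exponent $\omega$. Third, the constant $\varepsilon$ in Theorem 1 is small. It would be interesting to know whether a feasible solution within a large constant factor of the optimum can be found in subquadratic time.
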